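# Exact Recoverability of Outlier Pursuit from Conditions on the Data, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Pursuit is a convex program that separates samples lying in a subspace from outliers. Zhang, Lin, Zhang, and Chang (2015) proved that it tolerates rank $O(n/\log n)$ and $O(n)$ outliers, under conditions that involve its own output. We determine its working range from the data alone. Suppose $s$ of $n$ samples in $\mathbb R^m$ are outliers, and the others have rank $r$ and coherence $\mu$. For isotropic random outliers, we show that the threshold for recovery at every outlier scale is $(n-s)/(\mu r)=(1+\sqrt{s/(m-r)})^2$. Thus the rank can be linear in $n$ while most samples are outliers. For deterministic outliers whose directions have ambiguity $\beta$, the threshold is $\beta^2$ if they are equidistant from the subspace. If their magnitudes are arbitrary, it is asymptotically $(\beta\log r/\pi)^2$. All three thresholds are tight, including the constants.

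## Introduction

Many data sets concentrate near a subspace of low dimension, and Principal Component Analysis (PCA) is the usual way to estimate it. One bad sample can move the PCA estimate arbitrarily far. Robust PCA addresses this by splitting the data matrix into a low rank term and a sparse term (Candès et al. 2011). This paper asks exactly when the splitting succeeds if whole samples are corrupted.

### Related Work

Let $M=L_0+S_0\in\mathbb R^{m\times n}$, where $L_0$ has rank $r$ and $S_0$ has $s$ nonzero columns. McCoy and Tropp (2011) and Xu, Caramanis, and Sanghavi (2012) introduced Outlier Pursuit:

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{2,1}\quad\text{s.t.}\quad M=L+S.\tag{1}$$

Xu et al. proved recovery for arbitrary outliers when $s=O(n/(\mu r))$.

The closest work is that of Zhang et al. (2015). They take $m=\Theta(n)$, a uniformly random outlier support, and $\lambda=1/\sqrt{\log n}$. They prove recovery for $r=O(n/(\mu\log n))$ and $s$ up to a small multiple of $n$. Their hypotheses are that a matrix $\hat L$ is incoherent and that a matrix $\hat S$ obeys the ambiguity condition $\|\mathcal B(\hat S)\|\le\sqrt{\log n}/4$. Zhang, Lin, and Zhang (2016) extend this approach to missing data. To our knowledge these are the strongest guarantees for (1) with dispersed outliers. They leave two questions open.

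- The matrices $\hat L$ and $\hat S$ are built from a solution of (1). Their columns are not independent even when the outliers are. Which conditions on the data suffice?
- Every solution has rank at most $\lambda^2n$ (McCoy and Tropp 2011), so $n/\log n$ is optimal for $\lambda=1/\sqrt{\log n}$. What is the limit of the program over all $\lambda$?

More is known for other estimators. REAPER has guarantees for Gaussian inliers and outliers (Lerman et al. 2015). Under general position assumptions, the algorithm of Hardt and Moitra (2013) and Tyler's M-estimator (Zhang 2016) succeed when $(n-s)/r>s/(m-r)$. Lerman and Zhang (2026) treat equality. These results do not describe program (1).

### Our Contributions

- For isotropic random outliers and any fixed clean samples, we find both ends of the interval of parameters $\lambda$ that succeed at every outlier scale. This gives linear rank with a sharp constant.
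- We give deterministic guarantees whose hypotheses involve only the data. For arbitrary magnitudes, a factor $(\log r/\pi)^2$ is both necessary and sufficient. In particular, the theorem of Zhang et al. becomes false if its conditions are moved to $L_0$ and $S_0$.
- Under conditions of their type, we remove the random support, the restriction $m=\Theta(n)$, and the separate bound on $s$. For bounded ambiguity we also remove the logarithm.

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $\lvert v\rvert$ | Euclidean norm |
| $\lVert X\rVert,\ \lVert X\rVert_*,\ \lVert X\rVert_F$ | Operator, nuclear, and Frobenius norms |
| $\lVert X\rVert_{2,1},\ \lVert X\rVert_{2,\infty}$ | Sum and maximum of the column norms |
| $X_j,\ X_c,\ X_o$ | Column $j$, clean columns, outlier columns |
| $\mathcal B(X)$ | $X$ with its nonzero columns normalized |
| $\mathcal U,\ U,\ d$ | $\operatorname{Range}(L_0)$, an orthonormal basis of it, and $m-r$ |
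| $o_j,\ \rho_j,\ \rho$ | Outlier $j$, its distance from $\mathcal U$, and $\min_j\rho_j$ |

## Problem Setup

### Exact Recovery Problem

The outlier positions are arbitrary, and we order the columns so that $M=[M_c,M_o]$. We assume $r,s\ge1$, $\operatorname{Range}(M_c)=\mathcal U$, and $\rho>0$.

**Definition 1.** A solution $(L,S)$ of (1) is *exact* if $\operatorname{Range}(L)=\mathcal U$ and the nonzero columns of $S$ are precisely the outlier columns. Outlier Pursuit *succeeds* if all solutions are exact, and *fails* if none is.

Following Xu et al., an *oracle solution* $(\hat L,\hat S)$ is a minimizer of (1) under the extra constraints $\operatorname{Range}(L)\subseteq\mathcal U$ and $S_c=0$. One exists by coercivity.

### Incoherence Condition on Clean Samples

Let $P=M_c^+M_c$ be the projection onto the row space of $M_c$. As in Xu et al., define $\mu\ge1$ through the largest leverage score:

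$$\ell=\max_jP_{jj}=\frac{\mu r}{n-s}.$$

### Ambiguity Condition on the Data

Write $M_o=M_cZ+E$ and put

$$\beta=\|E\operatorname{diag}(\rho_j)^{-1}\|.$$

Any such splitting may be used. The two natural ones are $Z=0$, $E=M_o$, and $Z=M_c^+(L_0)_o$, $E=(S_0)_o$. If each column of $E$ makes an angle at least $\alpha$ with $\mathcal U$, then $\|\mathcal B(E)\|\le\beta\le\|\mathcal B(E)\|/\sin\alpha$. So $\beta$ is a version of the ambiguity parameter that depends only on the directions of the corruptions.

### Probability Model

The outliers are *isotropic* if $M_c$ is fixed and $M_o=\sigma G$ for some $\sigma>0$. Here the columns of $G$ are i.i.d., and either standard Gaussian or uniform on the sphere of radius $\sqrt{m-1}$. Put

$$\lambda_*=\frac1{1+\sqrt{s/d}}.$$

## Main Results

**Theorem 1 (Deterministic Outliers).** *Let $\lambda>\sqrt\ell$. Outlier Pursuit succeeds if either of the following holds:*

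*(a) $\big(2+\pi^{-1}\log r\big)\big(\lambda\beta+\|Z\|\big)<1$.*

*(b) $\lambda\ge2\|Z\|_{2,\infty}$ and $\lambda\|E\|+2\|Z\|\,\|E\|_{2,\infty}<\rho$.*

When $Z=0$ and all $\rho_j$ are equal, part (b) gives success for $\sqrt\ell<\lambda<1/\beta$.

Part (b) also covers the simulation model of Zhang et al. There $m=n$, $L_0$ is a product of two Gaussian factors, and the corruptions are Gaussian of any variance. For $r,s\le n/100$, standard Gaussian estimates give, with high probability,

$$\sqrt\ell,\ \|Z\|_{2,\infty}\le0.12,\quad \|Z\|\le0.23,\quad \|E\|\le1.11\rho,\quad\|E\|_{2,\infty}\le1.01\rho .$$

Hence $\lambda=1/3$ succeeds at linear rank.

For isotropic outliers, part (b) needs roughly $\lambda<\sqrt d/(\sqrt m+\sqrt s)$. This is not optimal when $r$ and $s$ are proportional to $m$. The next theorem is.

**Theorem 2 (Isotropic Outliers).** *Let $\varepsilon\in(0,1)$, $m\ge m_0(\varepsilon)$, $r\le(1-\varepsilon)m$, and $s\le e^{\sqrt m}$. For every $M_c$, every $\sigma>0$, and every $\lambda$ with*

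$$\sqrt\ell<\lambda\le(1-\varepsilon)\lambda_*,$$

*Outlier Pursuit succeeds with probability at least $1-m^{-10}$.*

The theorem has four direct consequences.

- **No tuning.** If $m\ge n$, then $s\le d$ and $\lambda_*\ge1/2$. So $\lambda=0.49$ succeeds whenever $\mu r\le0.24(n-s)$.
- **A majority of outliers.** If $m=n$ and $\mu=1$, a suitable $\lambda$ handles $r=0.1n$ and $s=0.65n$.
- **Arbitrary magnitudes.** Suppose the outliers have independent uniform directions and adversarial lengths. The theorem applies to $\mathcal B(M)$, with $\ell$ computed from $\mathcal B(M_c)$. This normalization is standard (Lerman et al. 2015).
- **Comparison with other estimators.** Our threshold demands more clean samples than that of Hardt and Moitra. The ratio of the two tends to one as $s/m\to\infty$ and $\mu\to1$.

The next statement uses hypotheses of the kind imposed by Zhang et al.

**Proposition 1.** *Suppose that for some oracle solution, the leverage scores of $\hat L$ are at most $\hat\mu r/n$ and $\|\mathcal B(\hat S)\|\le\hat\beta$. Outlier Pursuit succeeds if $\hat\mu r/n<\lambda^2(1-\lambda^2\hat\beta^2)$.*

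Whenever the conclusion of their theorem holds, their pair $(\hat L,\hat S)$ is an oracle solution. With their $\lambda$ and $\hat\beta$, the proposition allows $r<15n/(16\hat\mu\log n)$, so it covers all their instances. With $\lambda^2=1/(2\hat\beta^2)$ it allows $r<n/(4\hat\mu\hat\beta^2)$.

**Theorem 3 (Tightness).**

*(a) Fix $\beta_0>1$ and $\varepsilon\in(0,1)$. For all large $r$ there is an instance with $Z=0$, $\mu=1$, $\beta\le\beta_0$, $s=O(r)$, and*

$$\frac{n-s}{r}=\Big\lfloor(1-\varepsilon)\Big(\frac{\beta_0\log r}{\pi}\Big)^2\Big\rfloor,$$

*on which Outlier Pursuit fails for every $\lambda>0$.*

*(b) If the outliers are orthogonal to $\mathcal U$ and have equal lengths, Outlier Pursuit fails unless $\sqrt\ell\le\lambda\le\rho/\|M_o\|$.*

*(c) In the setting of Theorem 2, suppose $\sigma(\sqrt m+\sqrt s)\le\varepsilon\,\sigma_r(M_c)/4$, where $\sigma_r$ is the $r$th singular value. With probability at least $1-m^{-10}$, Outlier Pursuit fails for all $\lambda\notin[(1-\varepsilon)\sqrt\ell,\,(1+\varepsilon)\lambda_*]$.*

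In part (a), take $L_0=[M_c,0]$ and $S_0=[0,M_o]$. Then $L_0$ is incoherent, $\|\mathcal B(S_0)\|\le\beta_0$, and $r,s=O(n/\log^2n)$. We may add zero rows and shuffle the columns without affecting failure. This is the counterexample announced in the introduction.

## Proofs

We first reduce success to a bound on the norm of one matrix $Y$. We then bound that norm in each setting, and finally prove tightness.

### Dual Conditions

Fix an oracle solution and define

$$\Lambda=U^T\hat L,\quad A=(\Lambda\Lambda^T)^{1/2},\quad Q=A^{-1}\Lambda,\quad \hat A=UAU^T,\quad Y=\lambda\mathcal B(\hat S_o).$$

Since $\hat L_c=M_c$, both $\Lambda$ and $Q_c$ have rank $r$. Also $QQ^T=I$, $M_c=\hat AUQ_c$, and $A^2\succeq U^TM_cM_c^TU$.

Write $\hat S_o=YT$ with $T=\operatorname{diag}(t_j)$, so that $t_j\ge\rho_j/\lambda$. The nuclear norm is differentiable at $\Lambda$ with gradient $Q$. Stationarity in $\Lambda_o$ therefore gives

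$$Q_o=U^TY,\qquad M_o=\hat AY+YT,\qquad Y_j=(\hat A+t_j)^{-1}o_j.\tag{2}$$

We record two consequences:

$$(1-\|Q_o\|^2)\,\ell\le\|Q_c\|_{2,\infty}^2,\qquad \|Q_o\|\le\frac{\|U^TM_o\|}{\sigma_r(M_c)}.\tag{3}$$

The first follows from $P=Q_c^T(I-Q_oQ_o^T)^{-1}Q_c$. For the second, evaluate $AQ_o+Q_oT=U^TM_o$ on a top pair of singular vectors of $Q_o$.

**Lemma 1 (Dual Conditions).**

*(i) If $\lambda>\sqrt\ell$ and $\|Y\|<1$, Outlier Pursuit succeeds.*

*(ii) An exact solution of (1) is an oracle solution with $\|Y\|\le1$ and $\|Q\|_{2,\infty}\le\lambda$. In particular, $r/n\le\lambda^2\le1$ and $\lambda^2\ge(1-\|Q_o\|^2)\ell$.*

*Proof of (ii).* An exact solution obeys the oracle constraints, so it is an oracle solution. Optimality in (1) gives $J\in\partial\|\hat L\|_*\cap\lambda\,\partial\|\hat S\|_{2,1}$. Then $\|J\|\le1$, $U^TJ=Q$, $J_o=Y$, and $\|J\|_{2,\infty}\le\lambda$. For the last sentence, use $\|Q\|_F^2=r$, $|Y_j|=\lambda$, and (3). ∎

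### Certification by Least Squares

Like Zhang et al., we complete the certificate by least squares. Here its norm can be computed exactly.

*Proof of Lemma 1(i).* For feasible $(L,S)$ we have $M_c=L_cP+S_cP$. The rows of $P$ have norm at most $\sqrt\ell$, so

$$\|[M_c,L_o]\|_*\le\|[L_cP,L_o]\|_*+\|S_cP\|_*\le\|L\|_*+\sqrt\ell\,\|S_c\|_{2,1}.$$

Since $\lambda>\sqrt\ell$, every solution has $S_c=0$. It thus has the form $(\hat L+H,\hat S-H)$ with $H_c=0$.

Let $P_\perp=I-UU^T$ and define

$$W_o=P_\perp Y,\qquad W_c=-W_oQ_o^T(Q_cQ_c^T)^{-1}Q_c.$$

Then $U^TW=0$, $WQ^T=0$, and

$$WW^T=W_o\big(I+Q_o^T(I-Q_oQ_o^T)^{-1}Q_o\big)W_o^T=W_o(I-Q_o^TQ_o)^{-1}W_o^T.$$

The condition $\|Y\|<1$ says that $W_o^TW_o\prec I-Q_o^TQ_o$. Hence $\|W\|<1$. Since $(UQ+W)_o=Y$, the subgradient inequalities give

$$\|\hat L+H\|_*\ge\|\hat L\|_*+\langle Y,H_o\rangle+(1-\|W\|)\,\|P_\perp H(I-Q^TQ)\|_*,$$

$$\lambda\|\hat S-H\|_{2,1}\ge\lambda\|\hat S\|_{2,1}-\langle Y,H_o\rangle.$$

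Optimality forces $P_\perp H=(P_\perp HQ^T)Q$. The clean columns of the left side vanish and $Q_c$ has rank $r$, so $P_\perp H=0$. Thus $\operatorname{Range}(\hat L+H)=\mathcal U$. Every outlier column of $\hat S-H$ is then nonzero, because $\rho>0$. ∎

*Proof of Proposition 1.* We have $\|Q_o\|\le\|Y\|\le\lambda\hat\beta<1$ and $\|Q\|_{2,\infty}^2\le\hat\mu r/n$. By (3), $\ell<\lambda^2$. Apply Lemma 1(i). ∎

### Proofs of Dual Conditions: Deterministic Outliers

*Proof of Theorem 1(a).* Work in an eigenbasis of $\hat A$, with eigenvalues $a_i\ge0$. Put $\Phi_{ij}=t_j/(a_i+t_j)$, and let $\circ$ be the entrywise product. By (2),

$$Y=\Phi\circ(ET^{-1})+(1-\Phi)\circ(UQ_cZ).$$

Here $\|ET^{-1}\|\le\lambda\beta$ and $\|UQ_cZ\|\le\|Z\|$. It suffices to show that entrywise multiplication by $\Phi$ or $1-\Phi$ increases operator norms by a factor of at most $2+\pi^{-1}\log r$. This reduces to the classical bound for triangular truncation (Kwapień and Pełczyński 1970; Angelos, Cowen, and Narayan 1992). We include the argument.

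Let $\zeta>0$ be random with $\Pr(\zeta>x)=1/(1+x)$, so that $\Phi_{ij}=\Pr(a_i<\zeta t_j)$. Define

$$p_i=2\,\#\{h:0<a_h\le a_i\},\qquad q_j=1+2\,\#\{h:0<a_h<\zeta t_j\}.$$

These are integers in $[0,k]$ with $k=2r+1$, and $\Phi_{ij}=\frac12+\frac12\mathbb E\operatorname{sign}(q_j-p_i)$. For integers $x$,

$$\operatorname{sign}x=\frac1\pi\int_0^\pi\cot(\theta/2)\sin(x\theta)\,d\theta .$$

The multiplier $\sin((q_j-p_i)\theta)$ has norm at most $1$, since it is an average of two products by diagonal unitaries. It also has norm at most $k\theta$: shift $p_i$ and $q_j$ by $k/2$ and expand the sine of the difference. Using $\cot(\theta/2)\le2/\theta$, the multipliers $\Phi$ and $1-\Phi$ have norm at most

$$\frac12+\frac{1+\log(\pi k)}{\pi}\le2+\frac{\log r}\pi.$$

So $\|Y\|<1$, and Lemma 1(i) applies. ∎

*Proof of Theorem 1(b).* For $t>0$ we have $\|(\hat A+t)^{-1}M_c\|\le1$. So (2) gives $\lambda\le|Z_j|+|E_j|/t_j$. Hence

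$$t_+:=\max_jt_j\le2\|E\|_{2,\infty}/\lambda,\qquad t_-:=\min_jt_j\ge\rho/\lambda.$$

From $(\hat A+t_+)Y=M_o+Y(t_+-T)$ we get

$$\|Y\|\le\|Z\|+\|E\|/t_++(1-t_-/t_+)\|Y\|.$$

Therefore $\|Y\|\le(t_+\|Z\|+\|E\|)/t_-<1$. ∎

### Proofs of Dual Conditions: Isotropic Outliers

By homogeneity, take $\sigma=1$. The columns of $Y$ are coupled through $A$, so bounds for independent columns do not apply. We use instead that $U^TY$ is a Lipschitz, symmetric function of $G$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-k})$ for each fixed $k$. Lipschitz constants refer to Frobenius norms. We use three standard facts (see Ledoux 2001; Davidson and Szarek 2001).

- **(F1)** If $f$ is $L$-Lipschitz, then $\Pr(|f(G)-\mathbb Ef|>t)\le2e^{-ct^2/L^2}$, with $c$ an absolute constant.
- **(F2)** If also $f(-G)=f(G)$, then $\operatorname{Var}f\le\frac12\mathbb E|\nabla f|^2$. Indeed, each nonconstant term of its Hermite or spherical harmonic expansion has total degree at least two, and hence eigenvalue at least two.
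- **(F3)** In the setting of Theorem 2, fix $\delta>0$. Outside an event of probability $e^{-cm}$, with $c=c(\varepsilon,\delta)>0$, all $\rho_j/\sqrt d$ and $|G_j|/\sqrt m$ lie in $[1-\delta,1+\delta]$, and $\|G\|\le(1+\delta)(\sqrt m+\sqrt s)$.

Put $\xi_j=U^TG_j$ and $\tilde\rho_j=\max(\rho_j,\sqrt d/2)$. Let $B\in\mathbb R^{r\times s}$ minimize the strictly convex function

$$\|[U^TM_c,B]\|_*+\lambda\sum_jh_j,\qquad h_j=\sqrt{|\xi_j-B_j|^2+\tilde\rho_j^2}.\tag{4}$$

Define unit vectors $(V_j,w_j)=(\xi_j-B_j,\tilde\rho_j)/h_j$. By (F3), w.o.p. $\tilde\rho_j=\rho_j$ for all $j$, and then (4) is the oracle problem. In that case, in coordinates adapted to $\mathcal U\oplus\mathcal U^\perp$,

$$Y=\lambda\begin{bmatrix}V\\F\operatorname{diag}(w)\end{bmatrix}.\tag{5}$$

The columns of $F\in\mathbb R^{d\times s}$ are the directions of the $P_\perp G_j$. They are i.i.d. uniform unit vectors, independent of $(V,w)$.

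**Lemma 2.** *The map $G\mapsto(V,w)$ is $2/\sqrt d$-Lipschitz, with local Lipschitz constant at most $\max_jw_j/\tilde\rho_j$. Moreover $\|V\|\le1/\lambda$, and $V(G\Pi)=V(G)\Pi$ for every signed permutation matrix $\Pi$.*

*Proof.* By stationarity, $\lambda V$ is the gradient in $B$ of the first term of (4). It is a block of a matrix with orthonormal rows, so $\|\lambda V\|\le1$. For two inputs, convexity gives $\langle V-V',B-B'\rangle\ge0$.

Put $p_j=(\xi_j,\tilde\rho_j)$ and $q_j=(V_j,w_j)$, so that $p_j=(B_j,0)+h_jq_j$. Then

$$\sum_j\langle p_j-p_j',q_j-q_j'\rangle\ge\sum_j\langle h_jq_j-h_j'q_j',q_j-q_j'\rangle=\sum_j\frac{h_j+h_j'}2|q_j-q_j'|^2.$$

The map $G\mapsto(p_j)_j$ is 1-Lipschitz, and $h_j=\tilde\rho_j/w_j\ge\sqrt d/2$. Cauchy–Schwarz gives the global bound, and letting $G'\to G$ gives the local one. The symmetry follows from uniqueness of $B$. ∎

The next lemma turns these properties into a spectral bound. Its first step is a matrix Poincaré inequality of a familiar kind (compare Biane 2003; Huang and Tropp 2021), with the factor $\frac12$ gained from (F2). Define

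$$\Omega(u)=(a+u)^2+1+a/u.$$

**Lemma 3.** *Fix $a,c>0$ and $K\ge1$. Let $N=\Theta(m)$ and $s\le N$. Let $X=X(G)$ have $s$ columns, and suppose:*

1. *$X(G\Pi)=X(G)\Pi$ for all signed permutations $\Pi$.*
2. *$\|X\|^2\le K$ and $\mathbb E\|X\|_F^2\le a^2s$.*
3. *$X$ is $KN^{-1/2}$-Lipschitz, and its local Lipschitz constant $\operatorname{Lip}X$ is at most $N^{-1/2}$ outside an event of probability $e^{-cN}$.*

*Then for fixed $u>0$ and $\omega>\Omega(u)$, w.o.p.*

$$\|X\|^2\le\frac{\Omega(u)+\omega}2,\qquad\frac1N\operatorname{tr}(\omega-X^TX)^{-1}\le\frac u{a+u}.$$

*Proof.* Let $x_1\ge\dots\ge x_s$ be the eigenvalues of $X^TX$, and let $\nu=\mathbb E\,s^{-1}\sum_i\delta_{x_i}$.

**Step 1: a variance inequality.** Let $\varphi$ be smooth, and write $\varphi[x,y]$ for its divided difference. By symmetry, $\mathbb E\varphi(X^TX)=(\int\varphi\,d\nu)I$. The entries of $\varphi(X^TX)$ are even in $G$. Summing (F2) over the entries gives

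$$s\operatorname{Var}_\nu\varphi\le\mathbb E\Big[(\operatorname{Lip}X)^2\sum_{i\le j}\varphi[x_i,x_j]^2(x_i+x_j)\Big].\tag{6}$$

To check the right side, fix an eigenbasis $(e_i)$ of $X^TX$. The gradient in $X$ of the $(i,j)$ entry is $\varphi[x_i,x_j](Xe_ie_j^T+Xe_je_i^T)$. Its squared norm is $\varphi[x_i,x_j]^2(x_i+x_j)(1+\delta_{ij})$.

Similarly, $\sum_i\psi(x_i)$ has gradient $2X\psi'(X^TX)$ in $X$. Hence

$$N^{-1}\textstyle\sum_i\psi(x_i)\ \text{ is }\ O(\|\psi'\|_\infty/N)\text{-Lipschitz in }G.\tag{7}$$

**Step 2: the resolvent of a truncation.** Fix $\tau>\Omega(u)$, and let $\bar X$ be $X$ with its singular values capped at $\sqrt\tau$. This is the projection onto a convex set, so $\bar X$ also satisfies hypotheses 1–3. Let $\bar x_i=\min(x_i,\tau)$, and let $\bar\nu$ be the corresponding measure.

In this step $\omega$ ranges over $[\tau+N^{-1/10},C]$ for a large constant $C$, and all errors are uniform in $\omega$. Put

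$$\varphi(x)=\frac1{\omega-x},\qquad g=\int\varphi\,d\bar\nu,\qquad y=\frac{\sqrt{\operatorname{Var}_{\bar\nu}\varphi}}{g},\qquad z=\frac1{(1+y^2)g}.$$

Since $\varphi[x,x']=\varphi(x)\varphi(x')$, the sum in (6) for $\bar X$ equals

$$\Big(\sum_i\varphi(\bar x_i)^2\Big)\Big(\sum_i\bar x_i\varphi(\bar x_i)^2\Big)+\sum_i\bar x_i\varphi(\bar x_i)^4 .$$

We have $\varphi\le N^{1/10}$. By (7) and (F1), $N^{-1}\sum_i\bar x_i\varphi(\bar x_i)^2$ has standard deviation $O(N^{-7/10})$. Using $s\le N$, we obtain

$$\operatorname{Var}_{\bar\nu}\varphi\le\int\varphi^2d\bar\nu\int x\varphi^2d\bar\nu+O(N^{-1/2}).$$

Now $\int\varphi^2d\bar\nu=(1+y^2)g^2$, $\int x\varphi^2d\bar\nu=\omega(1+y^2)g^2-g$, and $g\ge1/C$. Dividing by $(1+y^2)^2g^4$ gives

$$y^2z^2+z\le\omega+o(1).\tag{8}$$

The mean of $\bar\nu$ is at most $a^2$. Applying (6) to the identity function shows that its variance is at most $a^2+o(1)$. Since $\omega g-1=\int x\varphi\,d\bar\nu$, Cauchy–Schwarz for the covariance gives, whenever $y\le u$,

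$$\omega\le1/g+a(a+u)+o(1).\tag{9}$$

Put $z_0=1+a/u$. Then

$$a(a+u)=u^2z_0(z_0-1),\qquad\Omega(u)=(1+u^2)z_0+a(a+u).$$

Suppose $y=u$ at some $\omega$. Then (8) and (9) give $z(z-1)\le z_0(z_0-1)+o(1)$, so $z\le z_0+o(1)$. Now (9) gives $\omega\le\Omega(u)+o(1)<\tau$, a contradiction for large $N$.

The function $y$ is continuous in $\omega$, and $y\le\tau/(C-\tau)<u$ at $\omega=C$. So $y<u$ on the whole interval. By (9) and $\omega>\tau>\Omega(u)$, for large $N$,

$$g\le\frac1{(1+u^2)z_0},\qquad\int\varphi^2d\bar\nu\le1.\tag{10}$$

Substituting (9) and then (10) also gives

$$\int(\omega+x)\varphi^2d\bar\nu\le(1+2u^2)g+2(1+u^2)a(a+u)g^2+o(1)\le\frac{2u^2+1/z_0}{1+u^2}+o(1).\tag{11}$$

**Step 3: no isolated large eigenvalue.** Apply Step 2 with the minimizer $u_*$ of $\Omega$. It satisfies $u_*^2=a/(2(a+u_*))<1-1/z_0$, so the last fraction in (11) is less than $1$. Fix $\Omega(u_*)<\tau<\omega<\omega'$.

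Using (10) at the point $\tau+N^{-1/10}$ gives $\nu[\tau,\infty)\le N^{-1/5}$. By (7), (10), (11), and (F1), there is a constant $\theta<1$ such that, outside an event of exponentially small probability in $N$,

$$(\operatorname{Lip}X)^2\le\frac1N,\qquad\#\{j:x_j\ge\tau\}\le2N^{4/5},\qquad\frac1N\sum_{x_j<\tau}\frac{\omega+x_j}{(\omega-x_j)^2}\le\theta.$$

Apply (6) to the untruncated $X$, with $\varphi(x)=x^p$ and $p=\lceil\log^2N\rceil$. Put $J=\mathbb E\sum_ix_i^{2p}$. Splitting $\int x^pd\nu$ at $\omega$ and using Cauchy–Schwarz, the left side of (6) is at least

$$(1-2N^{-1/5})J-2N\omega^{2p}.$$

On the right side, the exceptional event contributes $o(1)$, since $K^{2p}=e^{o(N)}$. On its complement, split the pairs $i\le j$ into three groups.

- Pairs with $x_i\le\omega$ contribute at most $2Np^2\omega^{2p}$.
- Pairs with $x_i>\omega$ and $x_j\ge\tau$ contribute at most $4p^2N^{-1/5}J$, because $\varphi[x_i,x_j]\le px_i^{p-1}$ and $\omega>1$.
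- Pairs with $x_i>\omega$ and $x_j<\tau$ contribute at most $\theta J$. Here $\varphi[x_i,x_j]\le x_i^p/(x_i-x_j)$, and $(x+x_j)/(x-x_j)^2$ decreases for $x>x_j$.

Thus $J=O(Np^2\omega^{2p})$. Markov's inequality gives $x_1<\omega'$ w.o.p., and $\omega'$ may be any constant above $\min\Omega$.

**Step 4: conclusion.** Return to the given $u$ and $\omega$, and take $\tau=(\Omega(u)+\omega)/2$. By Step 3, $X=\bar X$ w.o.p. By (10), the mean of $N^{-1}\operatorname{tr}(\omega-\bar X^T\bar X)^{-1}$ is below $1/z_0=u/(a+u)$ by a fixed margin. Apply (7) and (F1). ∎

*Proof of Theorem 2.* Suppose the theorem is false, and take a sequence of counterexamples with $m\to\infty$. Pass to a subsequence along which

$$s/d\to\gamma_0\in[0,\infty],\qquad\lambda\to\lambda_0,\qquad\mathbb Ew_1^2\to b_0.$$

If $\gamma_0=\infty$ or $\lambda_0=0$, then (F3) and $m\le d/\varepsilon$ give $\lambda\|M_o\|<\rho$ w.o.p. Theorem 1(b) with $Z=0$ yields a contradiction.

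Otherwise $\lambda_0(1+\sqrt{\gamma_0})\le1-\varepsilon$. Choose constants $\gamma>\gamma_0$, $b>b_0$, and $k>1-b_0$ such that

$$\lambda_0^2(k+b)(1+\sqrt\gamma)^2<1.\tag{12}$$

The $w_j$ are identically distributed. By Lemma 2 and (F1), they all lie within any fixed distance of $\sqrt{b_0}$, except with exponentially small probability. With (F3), this shows that Lemma 3 applies to

$$X=\frac V{\sqrt{\gamma b}},\qquad N=\gamma d,\qquad a^2=\frac k{\gamma b},\qquad u=a\sqrt\gamma.$$

Put $\theta=\sqrt\gamma/(1+\sqrt\gamma)$, and fix

$$\omega>\gamma b\,\Omega(u)=k(1+\sqrt\gamma)^2+b\sqrt\gamma(1+\sqrt\gamma).$$

Lemma 3 shows that w.o.p. the matrix $R=(\omega-V^TV)^{-1}$ is positive definite, with $\|R\|=O(1)$ and $(b/d)\operatorname{tr}R\le\theta$.

Write $F=\mathcal B(G')$, where $G'$ is a standard Gaussian $d\times s$ matrix independent of $(V,w)$. Then $\|F\operatorname{diag}(w)-\sqrt{b_0/d}\,G'\|=o(1)$ w.o.p. By (5),

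$$\|Y\|/\lambda\le\|Y'\|+o(1),\qquad Y'=\begin{bmatrix}V\\\sqrt{b/d}\,G'\end{bmatrix}.$$

Condition on a $V$ for which the bounds on $R$ hold. Let $g\in\mathbb R^d$ and $h\in\mathbb R^s$ be independent standard Gaussian vectors. For unit vectors $(p,q)$ and $z$, compare the processes

$$p^TVz+\sqrt{b/d}\;q^TG'z\qquad\text{and}\qquad p^TVz+\sqrt{b/d}\,\big(q^Tg+|q|\,h^Tz\big).$$

They have equal means. The increment variance of the second exceeds that of the first by

$$\frac bd\Big(|q-q'|^2-2\langle z,z'\rangle\big(|q||q'|-\langle q,q'\rangle\big)\Big)\ge0.$$

Under these two conditions, the Sudakov–Fernique inequality (Adler and Taylor 2007, Theorem 2.2.3) orders the expected suprema. Thus

$$(\mathbb E\|Y'\|)^2\le\mathbb E\sup_{|z|=1}\Big(|Vz|^2+\frac bd\big(|g|+|h^Tz|\big)^2\Big).$$

Put $\Delta=\omega-|Vz|^2\in[0,\omega]$. Cauchy–Schwarz gives

$$(h^Tz)^2\le\Delta\,h^TRh,\qquad(|g|+|h^Tz|)^2\le\frac{|g|^2}{1-\theta}+\frac{(h^Tz)^2}\theta.$$

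Therefore

$$(\mathbb E\|Y'\|)^2\le\omega+\frac b{1-\theta}+\omega\,\mathbb E\Big(\frac b{d\theta}h^TRh-1\Big)_+.$$

The variable $\frac b{d\theta}h^TRh$ has mean at most $1$ and variance $O(1/d)$, so the last term is $o(1)$. As $\omega$ decreases to $\gamma b\,\Omega(u)$,

$$\omega+\frac b{1-\theta}\longrightarrow(k+b)(1+\sqrt\gamma)^2.$$

Choose $\omega$ close enough to this lower limit. Concentration of $\|Y'\|$ in $G'$ and (12) give $\|Y\|<1$ w.o.p. Lemma 1(i) now yields a contradiction. ∎

### Tightness of Bounds

*Proof of Theorem 3(a).* We separate the scales of the samples so that (2) performs a triangular truncation.

Choose $\eta\in(0,1)$ small and an integer $K$ large so that, with $b^2=\beta_0^2-\eta$ and $w_0=(1+b^2/K)^{-1/2}$,

$$K/(K-1)\le\beta_0^2,\qquad w_0^2b^2>(1-\varepsilon)\beta_0^2.$$

Let $q=\lfloor(1-\varepsilon)(\beta_0\log r/\pi)^2\rfloor$. For large $r$,

$$\frac{w_0\,b\log r}{\pi\sqrt{q+K}}>1.\tag{13}$$

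Let $H$ be the $r\times r$ matrix with $H_{ij}=1/(\pi(j-i+\frac12))$. It is a Toeplitz matrix with a unimodular symbol, so $\|H\|\le1$. Testing its upper triangular part $H^\triangle$ on the constant vector gives

$$\|H^\triangle\|\ge\frac1{\pi r}\sum_{k=0}^{r-1}\frac{r-k}{k+1/2}\ge\frac{\log r}\pi.$$

Let $\mathcal U$ be spanned by $e_1,\dots,e_r$, and let $\kappa$ be large. The clean samples are $q$ copies of $\kappa^{2i}e_i/\sqrt q$ for each $i\le r$. Then $\mu=1$ and $U^TM_cM_c^TU=D^2$, where $D=\operatorname{diag}(\kappa^{2i})$. The outliers are

$$o_{jk}=\kappa^{2j+1}\big(b\,UHe_j/\sqrt K+f_{jk}\big),\qquad j\le r,\ k\le K.$$

Here the $f_{jk}\in\mathcal U^\perp$ are unit vectors, orthogonal for different $j$. For fixed $j$, their Gram matrix has eigenvalue $\eta$ on the constant vector and $(K-\eta)/(K-1)$ on its complement. It follows that

$$\beta^2\le\max\{b^2+\eta,\ K/(K-1)\}\le\beta_0^2.$$

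Suppose an exact solution exists for some $\lambda$. Lemma 1(ii) gives $\|Y\|\le1$ and $(q+K)^{-1/2}\le\lambda\le1$. By (2), $\lambda t_{jk}\le|o_{jk}|$, so $w_{jk}:=\kappa^{2j+1}/(\lambda t_{jk})$ lies in $[w_0,1]$. The columns of $P_\perp Y$ are $\lambda w_{jk}f_{jk}$. Hence

$$I\succeq Y^TY\succeq Q_o^TQ_o+\delta I,\qquad\delta=\eta w_0^2/(q+K).$$

Thus $\delta I\preceq Q_cQ_c^T=A^{-1}D^2A^{-1}\preceq I$. Operator monotonicity of the square root gives $D\preceq A\preceq\delta^{-1/2}D$. So for $t=t_{jk}$,

$$t(\delta^{-1/2}D+t)^{-1}\preceq t(A+t)^{-1}\preceq t(D+t)^{-1}.$$

Let $\kappa\to\infty$ with $r$ fixed. Both outer matrices tend to the projection onto $e_1,\dots,e_j$, uniformly in $\lambda$. By (2), the columns of $Q_o$ are

$$\lambda w_{jk}\,t(A+t)^{-1}\frac{bHe_j}{\sqrt K}=\lambda w_{jk}\Big(\frac{bH^\triangle e_j}{\sqrt K}+o(1)\Big).$$

Therefore $\|Q_o\|\ge\lambda w_0b\|H^\triangle\|-o(1)$. By (13) this exceeds $1$ for large $\kappa$, a contradiction. ∎

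*Proof of Theorem 3(b).* By (3), $Q_o=0$. Hence $\hat S_o=M_o$ and $Y=\lambda M_o/\rho$. Apply Lemma 1(ii). ∎

*Proof of Theorem 3(c).* Let $F$ be as in (5). W.o.p.,

$$\|M_o\|\le2\sigma(\sqrt m+\sqrt s),\qquad\max_j|o_j|\le2\sigma\sqrt m,\qquad\|F\|\ge(1-o(1))/\lambda_*.$$

The first two bounds follow from (F3). For the third, pass to subsequences on which $s/d$ converges. If the limit is $0$ or $\infty$, use $\|F\|\ge\max(1,\sqrt{s/d})$. Otherwise use the Marchenko–Pastur law and concentration. This event does not depend on $\lambda$.

On this event, suppose an exact solution exists. By (3), $\|Q_o\|\le\varepsilon/2$. Lemma 1(ii) then gives $\lambda\ge(1-\varepsilon)\sqrt\ell$.

By (2) and $m\le d/\varepsilon$, each column of $Q_o$ has norm at most

$$\frac{\max_j|o_j|}{\sigma_r(M_c)}\le\frac{\varepsilon}{2(1+\sqrt{s/m})}\le\frac{\sqrt\varepsilon}2\lambda_*.$$

So each column of $P_\perp Y$ has squared norm at least $\lambda^2-\varepsilon\lambda_*^2/4$, and its direction is the corresponding column of $F$. Since $\|Y\|\le1$, we get $(\lambda^2-\varepsilon\lambda_*^2/4)\|F\|^2\le1$. For large $m$ this implies $\lambda\le(1+\varepsilon)\lambda_*$. ∎

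## Conclusion

We have located the limits of Outlier Pursuit in terms of the data. The clean samples bound $\lambda$ from below through their largest leverage score, and the outliers bound it from above. For isotropic outliers, and for equidistant outliers of bounded ambiguity, the two bounds leave room for linear rank. Outliers of widely different magnitudes can cost a factor $(\log r/\pi)^2$, and asymptotically no more.

The random threshold is sharp as a guarantee over all outlier scales. At a particular large scale the set of successful $\lambda$ may be wider. We have not determined that set, and we have not treated noisy samples.
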